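# A Short Proof of the Lyapunov Criteria for Semistability of Linear Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Hui and Liu on linear-quadratic semistabilizers, with one necessary correction. The theorem consists of two Lyapunov criteria for semistability and a formula for the solutions of the Lyapunov equation. We prove both criteria as stated, from the observation that a matrix is semistable exactly when it is Hurwitz on its own range. The solution formula is false as printed. We prove the correct formula under the same hypotheses and determine exactly when the printed one holds. Finally, we give a counterexample to the accompanying theorem on the existence of optimal gains, and prove that theorem for positive definite weights and a nonsingular noise matrix.

## I. Introduction

A linear system is *semistable* if every trajectory converges, to a limit that may depend on the initial state. Linear-quadratic semistabilization, developed by Hui and Liu [1] after the deterministic theory of [2], [3], asks for a feedback that makes a noisy network semistable at least cost. In contrast to LQR control, the closed-loop matrix may be singular, so its Lyapunov equation may have no solution or many. The main theorem of [1], Theorem 5.1, relates this equation to semistability.

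Two-agent consensus illustrates our approach. Let $\dot x=Ax$ with

$$A=\begin{bmatrix}-1&1\\1&-1\end{bmatrix}.\tag{1}$$

This matrix is not Hurwitz. However, the velocity $\dot x$ lies in the range of $A$, where $A$ acts as multiplication by $-2$. The velocity therefore decays exponentially, and the state converges. Every semistable matrix behaves in this way, so it is enough to examine eigenvectors that lie in the range.

In the first part of this report, we use this observation to prove the main theorem, with its last clause corrected. The proof in [1] passes through two earlier theorems and seven lemmas, and imports six results from [2]–[4]. It uses block diagonalization, group inverses and Kronecker sums. Later work on Gramians [5], [6] treats the solution formula more directly, but assumes semistability and starts from a block diagonalization [5] or from exponential convergence [6]. Our proof has one short lemma. Beyond elementary linear algebra and calculus, it uses only that $e^{Ht}$ decays exponentially when $H$ is Hurwitz. It needs no change of coordinates and no separate theory of Lyapunov stability or semisimple eigenvalues.

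The simplification lies in basing both directions of the theorem on that lemma. The individual ingredients have the following precedents.

- The lemma is a coordinate-free form of the standard spectral test [7, Definition 11.8.1]. Deducing convergence from an integrable velocity is the arc-length idea of Bhat and Bernstein [8].
- The solution $G+LL^{\mathrm T}$ constructed below is the one in the proof of [1, Theorem 4.1], which draws on [2].
- Testing a Lyapunov equation on an eigenvector is classical; see [7, Corollary 11.9.1]. The last step of our test is a special case of a calculation in the proof of [1, Lemma 6.4].
- The integration that gives the correct solution formula is used by Cheng and Scherpen [5, Theorem 1 and Corollary 1] and by Ziemann and Zhou [6, Lemma 4.4]. The formula is a shifted form of the one in [5].

In the second part, which the main proof does not need, we examine the existence theorem for optimal gains [1, Theorem 6.1].

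## II. Problem Formulation for Network Systems

Consider the network

$$\dot x=A_0x+u+Dw,\qquad u=Kx,$$

where $w$ is standard white noise and $x(0)$ is independent of $w$ with covariance $V$. The graph confines $A_0,K,D\in\mathbb R^{n\times n}$ to a linear space $\mathcal M$ by forcing certain off-diagonal entries to vanish. For the complete graph, $\mathcal M=\mathbb R^{n\times n}$. We write $A=A_0+K$ for the closed-loop matrix, which is $\tilde A$ in [1]. Range and null space are denoted by $\mathcal R$ and $\mathcal N$, and $v^*$ is the conjugate transpose of $v$.

**Definition 2.1** ([1]). The matrix $A$ is *semistable* if $L=\lim_{t\to\infty}e^{At}$ exists. The pair $(A,D)$ is *semicontrollable* if

$$\sum_{k=0}^{n-1}\mathcal R(A^kD)=\mathcal R(A).$$

It is *semistabilizable* if $\operatorname{rank}[\,D\ \ \jmath\omega I-A\,]=n$ for every real $\omega\ne0$. Equivalently, for such $\omega$, no nonzero $v\in\mathbb C^n$ satisfies both $A^{\mathrm T}v=\jmath\omega v$ and $D^{\mathrm T}v=0$.

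The equation of interest is

$$A(P+V)+(P+V)A^{\mathrm T}+DD^{\mathrm T}=0.\tag{2}$$

We call a real solution $P$ *admissible* if $P=P^{\mathrm T}$ and $P+V>0$.

## III. Mathematical Preliminaries

The following lemma is all that we need.

**Lemma 3.1.** For $A\in\mathbb R^{n\times n}$, the following statements are equivalent:

*a)* $A$ is semistable.

*b)* If $x\in\mathbb C^n$, $v=Ax\neq0$ and $Av=\lambda v$, then $\operatorname{Re}\lambda<0$.

*c)* $e^{At}A\to0$ exponentially as $t\to\infty$.

*Proof.* The identity $e^{At}=I+\int_0^te^{As}A\,\mathrm ds$ shows that *c)* implies *a)*. For $x$ and $v$ as in *b)*, the same identity gives

$$e^{At}x=x+\Big(\int_0^te^{\lambda s}\,\mathrm ds\Big)v,$$

which converges only if $\operatorname{Re}\lambda<0$. Thus *a)* implies *b)*. Finally, *b)* says that $A$ is Hurwitz on the invariant subspace $A\mathbb C^n$. This subspace contains the columns of $A$, so *c)* follows. ∎

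In particular, *c)* gives $AL=0$ when $A$ is semistable.

## IV. Lyapunov Criteria for Semistability

Parts *i)* and *ii)* below are those of [1, Theorem 5.1]. Part *iii)* is its last clause, corrected.

**Theorem 4.1.** Let $A,V\in\mathbb R^{n\times n}$ with $V=V^{\mathrm T}$.

*i)* $A$ is semistable if and only if (2) has an admissible solution for every $D$ such that $(A,D)$ is semicontrollable.

*ii)* Suppose that (2) has an admissible solution for a given $D$. Then $A$ is semistable if and only if $(A,D)$ is semistabilizable.

*iii)* If $(A,D)$ is semistabilizable and $P$ is an admissible solution, then the integral

$$W=\int_0^\infty e^{At}\,(AV+VA^{\mathrm T}+DD^{\mathrm T})\,e^{A^{\mathrm T}t}\,\mathrm dt$$

converges, and

$$P=W+LPL^{\mathrm T}.\tag{3}$$

*Proof.* With $X=P+V$, equation (2) becomes

$$AX+XA^{\mathrm T}+DD^{\mathrm T}=0,\tag{4}$$

and admissibility means $X=X^{\mathrm T}>0$.

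*Part ii).* A semistable matrix has no eigenvalue $\jmath\omega\ne0$, since $e^{\jmath\omega t}$ has no limit. Hence $(A,D)$ is semistabilizable.

For the converse, we check *b)* of Lemma 3.1 for $A^{\mathrm T}$. Suppose that $v=A^{\mathrm T}x\ne0$ and $A^{\mathrm T}v=\lambda v$ with $\operatorname{Re}\lambda\ge0$. By (4),

$$2(\operatorname{Re}\lambda)\,v^*Xv+\|D^{\mathrm T}v\|^2=0.$$

Thus $\operatorname{Re}\lambda=0$ and $D^{\mathrm T}v=0$, and semistabilizability forces $\lambda=0$. Applying (4) to $v$ now gives $AXv=0$. Then $v^*Xv=x^*AXv=0$, contradicting $X>0$. So $A^{\mathrm T}$, and with it $A$, is semistable.

*Part i).* For sufficiency, take $D=A$. The pair $(A,A)$ is semicontrollable and semistabilizable directly from Definition 2.1, so *ii)* applies.

For necessity, let $A$ be semistable and $(A,D)$ semicontrollable. Since $\mathcal R(D)\subseteq\mathcal R(A)$, Lemma 3.1 shows that $e^{At}D$ decays exponentially. Hence

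$$G=\int_0^\infty e^{At}DD^{\mathrm T}e^{A^{\mathrm T}t}\,\mathrm dt\tag{5}$$

converges. Integrating the derivative of its integrand gives $AG+GA^{\mathrm T}=-DD^{\mathrm T}$. Since $AL=0$, the matrix $X=G+LL^{\mathrm T}\ge0$ solves (4).

Suppose that $v\in\mathbb R^n$ and $v^{\mathrm T}Xv=0$. Then $v^{\mathrm T}L=0$ and $v^{\mathrm T}e^{At}D=0$ for all $t\geq 0$. Differentiating at $t=0$ gives $v^{\mathrm T}A^kD=0$ for all $k\ge0$, so $v^{\mathrm T}A=0$ by semicontrollability. Therefore $v^{\mathrm T}=v^{\mathrm T}e^{At}\to v^{\mathrm T}L=0$. Hence $X>0$.

*Part iii).* By *ii)*, $L$ exists. By (2), the integrand of $W$ equals $-\frac{\mathrm d}{\mathrm dt}\big(e^{At}Pe^{A^{\mathrm T}t}\big)$. Integrating gives $W=P-LPL^{\mathrm T}$. ∎

**Remark 4.1.** The proof allows $D$ to have any number of columns. Sufficiency in *i)* uses only $D=A$, so for $A\in\mathcal M$ the criterion also holds when $D$ is restricted to $\mathcal M$.

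In [1], the conclusion of *iii)* is printed as

$$P=W+\alpha xx^{\mathrm T},\qquad x\in\mathcal N(A),\quad\alpha>0.\tag{6}$$

This can be wrong about both the rank and the sign of $P-W$.

**Example 4.1.** Let $n=2$ and $A=D=V=0$. Then $(A,D)$ is semistabilizable, $P=I$ is admissible, and $W=0$. Thus $P-W$ has rank two.

**Example 4.2.** Let $A$ be the consensus matrix (1), and let $D=A$ and $V=2I$. The pair $(A,D)$ is semistabilizable. Since $DD^{\mathrm T}=-2A$, the matrix $P=-I$ is admissible. By (3),

$$P-W=-LL^{\mathrm T}=-\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},$$

which is not positive semidefinite.

The next result recovers (6) in all cases where it holds for every admissible solution. We allow $x=0$, as one must when $A$ is Hurwitz.

**Corollary 4.1.** Let $V\ge0$, let $(A,D)$ be semistabilizable, and suppose that (2) has an admissible solution. Then every admissible solution has the form (6) if and only if $\dim\mathcal N(A)\le1$ and $LVL^{\mathrm T}=0$.

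*Proof.* We have $\mathcal R(L)=\mathcal N(A)$, because $AL=0$ and $L$ fixes every vector of $\mathcal N(A)$. Let $P$ be admissible and $X=P+V$. Under the two conditions, (3) gives $P-W=LXL^{\mathrm T}$. This matrix is positive semidefinite, with range in a space $\mathcal N(A)$ of dimension at most one, so (6) holds.

Conversely, Theorem 4.1 *iii)* with $V=0$ gives $X=G+LXL^{\mathrm T}$. For $c>0$, put

$$X_c=G+cLL^{\mathrm T}=X+L(cI-X)L^{\mathrm T}.$$

This solves (4), since $AL=0$. It is positive definite, since $v^{\mathrm T}X_cv=0$ forces $v^{\mathrm T}Gv=0$ and $L^{\mathrm T}v=0$, hence $v^{\mathrm T}Xv=0$. So $P_c=X_c-V$ is admissible, and (3) for $P$ gives

$$P_c-W=L(cI-V)L^{\mathrm T}.$$

If (6) always holds, this matrix is positive semidefinite of rank at most one for all $c>0$. Letting $c\to0$ gives $LVL^{\mathrm T}=0$. Then $\dim\mathcal N(A)=\operatorname{rank}LL^{\mathrm T}\le1$. ∎

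## V. Optimality Analysis

Given weights $R_1,R_2\ge0$, put $R=R_1+K^{\mathrm T}R_2K$ and $x_\infty=\lim_{t\to\infty}\mathbb E[x(t)]$. The cost in [1] is

$$J(K)=\lim_{t\to\infty}\frac1t\int_0^t\mathbb E\big[(x(s)-x_\infty)^{\mathrm T}R\,(x(s)-x_\infty)\big]\,\mathrm ds.$$

Let $\mathcal S$ be the set of gains in $\mathcal M$ for which $A$ is semistable, and $\mathcal C_{\mathrm s}$ the set for which $(A,D)$ is semicontrollable. The covariance of $x(t)$ is

$$Q(t)=e^{At}Ve^{A^{\mathrm T}t}+\int_0^te^{As}DD^{\mathrm T}e^{A^{\mathrm T}s}\,\mathrm ds.$$

For $K\in\mathcal S\cap\mathcal C_{\mathrm s}$ it converges to $LVL^{\mathrm T}+G$, so

$$J(K)=\operatorname{tr}\big[(G+LVL^{\mathrm T})R\big].\tag{7}$$

Theorem 6.1 of [1] asserts that if $R_1>0$ and $\mathcal S\cap\mathcal C_{\mathrm s}\neq\varnothing$, then some gain in $\mathcal S\cap\mathcal C_{\mathrm s}$ minimizes $J$ over $\mathcal C_{\mathrm s}$. This fails even when $R_2>0$.

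**Example 5.1.** Take the complete graph on two nodes, with $A_0=0$, $D=e_1e_1^{\mathrm T}$ and $R_1=R_2=V=I$. Here $e_1,e_2$ are the standard basis vectors. For $K\in\mathcal S\cap\mathcal C_{\mathrm s}$ we have $KL=0$ and $2\operatorname{tr}(KG)=-\operatorname{tr}(DD^{\mathrm T})=-1$. Hence (7) becomes

$$J(K)=1+\operatorname{tr}(LL^{\mathrm T})+\operatorname{tr}\big[(I+K)G(I+K)^{\mathrm T}\big]\ge1.$$

For $\varepsilon\ne0$, the gain $K=-I+\varepsilon e_2e_1^{\mathrm T}$ lies in $\mathcal S\cap\mathcal C_{\mathrm s}$ and has $L=0$ and $G_{11}=1/2$. Its cost is $1+\varepsilon^2/2$, so a minimizer in $\mathcal S\cap\mathcal C_{\mathrm s}$ would have cost $1$.

Cost $1$ requires $L=0$. Then $G>0$ by the proof of Theorem 4.1 *i)*, and therefore $K=-I$. But $(-I,D)$ is not semicontrollable, so no such minimizer exists.

The proof of [1, Lemma 6.6] divides by the smallest singular values of $R_2$ and $DD^{\mathrm T}$. When both are positive, its coercivity estimate does lead to an optimal gain.

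**Theorem 5.1.** Let $R_1>0$ and $R_2>0$, and let $D$ be nonsingular. Then there is $K_*\in\mathcal S\cap\mathcal C_{\mathrm s}$ such that $J(K_*)\le J(K)$ for every $K\in\mathcal M$ for which $J(K)$ is defined.

*Proof.* Choose $\delta>0$ with $DD^{\mathrm T}\ge\delta I$. If $A$ is not Hurwitz, then $\|e^{At}\|\ge1$ for all $t\geq0$. In that case $\operatorname{tr}Q(t)\ge\delta t$, and the cost cannot be finite. Gains that make $A$ Hurwitz exist, for example $K=-cI$ with $c$ large. They lie in $\mathcal S\cap\mathcal C_{\mathrm s}$ and have cost $\operatorname{tr}(GR)$.

Take a minimizing sequence of such gains. The corresponding matrices $G$ are bounded, since $R\ge R_1>0$. Let $g$ be the least eigenvalue of $G$, with real unit eigenvector $v$. Since $G$ solves (4),

$$\delta\le\|D^{\mathrm T}v\|^2=-2g\,v^{\mathrm T}Av\le2g\,\|A_0+K\|.\tag{8}$$

It follows that

$$J(K)\ge g\operatorname{tr}(K^{\mathrm T}R_2K)\ge\frac{\delta\operatorname{tr}(K^{\mathrm T}R_2K)}{2\|A_0+K\|},$$

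so the gains are bounded too.

Let $(K_*,G_*)$ be a limit point and put $A_*=A_0+K_*$. Then $G_*$ solves (4) for $A_*$, and $G_*>0$ by (8). If $A_*^{\mathrm T}v=\lambda v$ with $v\ne0$, then $2(\operatorname{Re}\lambda)\,v^*G_*v=-\|D^{\mathrm T}v\|^2<0$. Hence $A_*$ is Hurwitz. By Theorem 4.1 *iii)* with $V=0$, the matrix $G_*$ is the integral (5) for $A_*$. The costs along the subsequence therefore converge to $J(K_*)$. ∎

## VI. Conclusion

Both Lyapunov criteria of [1, Theorem 5.1] follow quickly once semistability is read as asymptotic stability on the range. One integration then gives the solution formula (3). For a covariance $V$, the printed rank-one form describes all admissible solutions exactly when $\dim\mathcal N(A)\le1$ and $LVL^{\mathrm T}=0$. An optimal gain need not exist under the hypotheses of [1], but it does when both weights are positive definite and the noise matrix is nonsingular.
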